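# The Exact Benefit of Weak Side Information for Gaussian Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study real, noiseless phase retrieval from $y=|Ax^*+b|$, where $A$ is an $m\times n$ Gaussian matrix and $b$ is a weak known reference chosen independently of $A$. We show that the value of the reference is measured by its Fisher information $\mathcal I\le 2\|b\|^2$. Suppose that the signal is Gaussian, that $m/n$ stays below $1/2$, and that $\mathcal I$ exceeds every power of $\log n$. Then the best possible correlation with the signal is $(1+o(1))\sqrt{\mathcal I/(n-2m)}$, and a corrected linear initialization computes the posterior mean to any fixed relative accuracy in time $O(mn)$. Any $\ell$ further bits of side information add only $\tilde O(\sqrt{\ell/n})$ to the correlation. We deduce a sharp threshold for signals in a cone of Gaussian width $w$ that is accessed through projections or constrained least squares, when $w^2$ is superpolylogarithmic and polylogarithmically smaller than $m$. If $\mathcal I\asymp w^2$ and $2m/n+\mathcal I/w^2$ stays above 1, recovery converges linearly. If this sum stays below 1, some cones require $\exp(w^2/\log^4 n)$ oracle calls.**

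## I. Introduction

### A. Overview

Phase retrieval asks for a signal $x^*\in\mathbb R^n$ given the magnitudes of $m$ linear measurements. In holography, a known reference $b$ is added before the magnitudes are recorded:

$$y_i=|\langle a_i,x^*\rangle+b_i|,\qquad i=1,\dots,m. \tag{1}$$

Asif and Hegde [1] observed that this side information removes the hardest step of structured phase retrieval, the initialization. For a random reference of unit variance, $\sum_i y_i^2b_ia_i$ is an unbiased estimate of a multiple of $x^*$. It can be projected onto a model set $S$ and then refined.

Their work leaves open how much a reference is worth. Could a nonlinear estimator extract far more from it? Which reference is best for a given energy? How faint can it be before structured recovery breaks down?

These questions concern very small correlations. Projecting onto a model of Gaussian width $w$ already amplifies a correlation of about $w/\sqrt n$, which can be nearly as small as that of a random guess. We therefore need the limits of estimation at this scale, including the constant.

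### B. Our contributions

Normalize the signal so that $\|x^*\|\to1$. For $g\sim N(0,1)$ and $y=|c+g|$, define

$$J(c)=\mathbb E\,(y\tanh(cy)-c)^2,\qquad \mathcal I=\sum_{i=1}^mJ(b_i).$$

Here $J(c)$ is the Fisher information of $y$ about $c$. Our results concern Gaussian $A$, noiseless data, and references with $\|b\|_\infty\le\sqrt{\log n}$ and $\|b\|^2\le m/\log^3n$.

Our main result is Theorem IV.1, which describes the posterior of a Gaussian signal when $m/n\to\alpha<1/2$. For superpolylogarithmic $\mathcal I$, the posterior mean has squared norm $(1+o(1))\mathcal I/(n-2m)$ and is approximated by a short linear recursion. The posterior fluctuates by only $\tilde O(\sqrt{\ell/n})$ along any $2^\ell$ data-dependent directions, $\ell\ge1$. This bounds the value of any $\ell$-bit hint, even one written with knowledge of both $A$ and $x^*$.

Theorem IV.2 applies this to structured signals. For worst-case cones given by oracles, in the range of widths stated there, efficient recovery has the boundary

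$$\frac{2m}{n}+\frac{\mathcal I}{w^2}=1 .$$

Both results also settle reference design in this setting. We always have $\mathcal I\le2\|b\|^2$, with asymptotic equality when $\|b\|_\infty\to0$. So a faint, spread reference is optimal, and it need not be random. For $b_i=\sigma\to0$, the boundary reads $1/m=2/n+2\sigma^2/w^2$.

## II. Background

Without a reference, Mondelli and Montanari [2] located the weak recovery threshold of real phase retrieval at $m=n/2$. Barbier et al. [3] computed optimal errors for fixed channels with $m\asymp n$. These results determine correlations up to an additive $o(1)$, whereas all correlations in Theorem IV.1 tend to zero. Recovery guarantees for (1), such as [1], [4], [5], treat references comparable in strength to the signal.

For structured signals, projected methods converge from a good initial point [6], [7]. Liu, Ghosh and Scarlett [8] single out finding such a point as an open problem. They show that maximizing a suitable quadratic form over the model would suffice. Our lower bound shows that projections and the least-squares solver assumed in [1] cannot replace that step. Unlike the bounds for first-order methods in [9], it allows unlimited computation on $(A,y)$.

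Several ingredients are borrowed. Our initialization is a linearization of approximate message passing [10], whose state evolution suggests the factor $1/(1-2\alpha)$. We analyze it by Bolthausen's conditioning method [11]. The refinement follows [1], [6], [7], [12], [13]. Coupling a planted oracle with a null one is a standard device; see [14] for a recent use with random codebooks.

The fluctuation bound is analogous to covariance bounds for the Sherrington–Kirkpatrick model due to Talagrand and to El Alaoui and Gaitonde (see [15]). We use stochastic localization [16] and, following [17], approximate its drift by a solution of the Thouless–Anderson–Palmer (TAP) equations. The main work is to make the *total* error of this approximation polylogarithmic for every $\alpha<1/2$.

## III. Phase retrieval with weak side information

Let $S\ni x^*$ be a closed cone, not necessarily convex, and let $P_S$ be a Euclidean projection onto it. Write $[v]=v/\|v\|$ and

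$$D=\operatorname{diag}\big(y_i^2-\|y\|^2/m\big).$$

**Algorithm 1** Corrected linear initialization

Input: $A,y,b$, depth $k$

1. Set $\mu_i\leftarrow y_i\tanh(b_iy_i)-b_i$ and $r^0\leftarrow\mu$.
2. For $0\le j<k$, set $r^{j+1}\leftarrow\mu+D(AA^T/n-I)r^j$.

Output: $v\leftarrow A^Tr^k/n$.

**Algorithm 2** Iterative refinement

Input: $A,y,b,P_S$, and $v$ from Algorithm 1

1. Set $p\leftarrow[P_S(v)]$ and $x^0\leftarrow[P_S(A^TDAp)]$.
2. For $0\le t<T$, set
$$x^{t+1}\leftarrow P_S\Big(x^t+\tfrac1mA^T\big(\operatorname{sign}(Ax^t+b)\circ y-b-Ax^t\big)\Big).$$

Output: $x^T$.

The total cost is $O((k+T)mn)$ operations and $T+2$ projections.

We compare this with every *oracle algorithm*. Such an algorithm sees $A,y,b$, may be randomized, and has unlimited computing power. It accesses $S$ only by adaptively requesting $P_S(v)$ or $\operatorname{argmin}_{x\in S}\|Ax-\zeta\|$ for vectors $v,\zeta$ of its choice. Ties are broken by a fixed rule that depends only on the set of minimizers.

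## IV. Analysis

### A. Assumptions and main results

All limits are as $n\to\infty$, and "w.h.p." means with probability tending to 1. The notation $\tilde O$ hides a fixed power of $\log n$. A sequence is *large* if it eventually exceeds every such power. Constants may depend on $\alpha$ and $k$. We assume throughout:

(a) The entries of $A$ are i.i.d. $N(0,1)$, independent of $x^*$ and $S$, and (1) holds exactly.

(b) The number $m$ is large, and $m/n\to\alpha\in[0,\infty)$.

(c) The reference is deterministic, with $\|b\|_\infty\le\sqrt{\log n}$ and $\|b\|^2\le m/\log^3n$.

Independent random references are covered by conditioning.

**Theorem IV.1.** *Let $\alpha<1/2$ and $x^*\sim N(0,I/n)$. Put $\bar x=\mathbb E[x^*\mid A,y]$ and $\lambda=\mathcal I/(1-2\alpha)$.*

*(i) We have $n\,\mathbb E\|\bar x\|^2\le(1+o(1))\lambda+\tilde O(1)$.*

*(ii) For any unit vectors $v_1,\dots,v_Q$ that are functions of $(A,y)$,*
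$$n\,\mathbb E\max_{j\le Q}\langle v_j,x^*-\bar x\rangle^2\le C\log^3n\,\log(2Q)+\tilde O(1).$$

*(iii) If $\mathcal I$ is large and $v$ is the output of Algorithm 1 for fixed $k$, then in probability*
$$\frac{n\|\bar x\|^2}{\lambda}\to1,\qquad\frac{\|v-\bar x\|^2}{\|\bar x\|^2}\to(2\alpha)^{k+1}.$$

For a cone $S$, let $\omega(S)=\mathbb E\sup\{\langle g,p\rangle:p\in S,\ \|p\|\le1\}$, where $g$ is a standard Gaussian vector. Call $S$ *$w$-admissible* if $\omega(S)\le w$ and $\omega(S-S)\le\sqrt m/\log^2n$.

**Theorem IV.2.** *Let $w$ be large, with $2w\le\sqrt m/\log^2n$ and $\mathcal I/w^2\to\beta\in[0,\infty)$.*

*(i) Suppose $\beta>0$ and $2\alpha+\beta>1$. Fix $k$ with $\beta\sum_{j=0}^k(2\alpha)^j>1$. For any $w$-admissible $S$ and any $x^*\in S$ with $\|x^*\|\to1$, w.h.p. Algorithm 2 satisfies $\|x^t-x^*\|\le2^{-t}$ for all $t$.*

*(ii) Suppose $2\alpha+\beta<1$. There is a random $w$-admissible cone containing $x^*\sim N(0,I/n)$ with the following property. If an oracle algorithm makes at most $\exp(w^2/\log^4n)$ calls and outputs a unit vector $v$, then $|\langle v,x^*\rangle|\le w/\sqrt n=o(1)$ w.h.p.*

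Sections IV-B and IV-C analyze the algorithms. Sections IV-D to IV-F prove Theorem IV.1, and Section IV-G proves the oracle bound. We begin with the properties of $J$.

**Lemma IV.3.** *We have $\frac{2c^2}{1+2c^2}\le J(c)\le1-e^{-2c^2}$. Uniformly in $c$ and $0\le q\le2/3$,*

$$\mathbb E\,J\Big(\frac{c+\sqrt q\,g}{\sqrt{1-q}}\Big)\le(1+o(1))J(c)+(2+Cc^2\log n)\,q. \tag{2}$$

*Proof:* For $y=|c+g|$, Bayes' rule gives $\mathbb E[g\mid y]=y\tanh(cy)-c$. Hence $J(c)\ge\operatorname{Cov}(g,y^2)^2/\operatorname{Var}(y^2)$, which is the lower bound. Using $\operatorname{sech}s\ge e^{-s^2/2}$,

$$1-J(c)=\mathbb E\operatorname{Var}(g\mid y)=e^{-c^2/2}\,\mathbb E[g^2\operatorname{sech}(cg)]\ge \frac{e^{-c^2/2}}{(1+c^2)^{3/2}}\ge e^{-2c^2}.$$

The same formula shows that $J$ is Lipschitz. By the upper bound on $J$, the left side of (2) is at most

$$1-\sqrt{\tfrac{1-q}{1+3q}}\;e^{-2c^2/(1+3q)}\le2q+2c^2,$$

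because $1-q-(1-2q)^2(1+3q)=8q^2-12q^3\ge0$.

Let $\delta=\log^{-1/5}n$. For $|c|\le\delta$ we have $2c^2\le(1+2\delta^2)J(c)$, and (2) follows. For $|c|>\delta$, the Lipschitz property and the lower bound on $J$ bound the left side by

$$J(c)+C(1+|c|)\sqrt q\le(1+\delta)J(c)+Cc^2q/\delta^5.\qquad∎$$

### B. Linear initialization

In this section and the next, fix $x^*$ with $\|x^*\|\to1$. Write $e=[x^*]$, $z=Ae$ and $A=ze^T+\sqrt n\,G$. On $e^\perp$, the matrix $G$ has i.i.d. $N(0,1/n)$ entries and is independent of $(z,y)$. Put $W=GG^T-I$.

We have $\operatorname{tr}D=0$. By (c), Gaussian tails and Chebyshev's inequality, w.h.p.

$$\|D\|=O(\log n),\quad \|D\|_F^2=(2+o(1))m,\quad z^TDz=(2+o(1))m,\quad\|Dz\|^2=O(m).$$

We condition on such $(z,y)$ and put $\theta=\|D\|_F/\sqrt n\to\sqrt{2\alpha}$. The next lemma says that each application of $DW$ produces a new, nearly orthogonal direction.

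**Lemma IV.4.** *Fix $k$ and unit vectors $p,\zeta\in\mathbb R^m$. W.h.p. there are orthonormal $f_0,\dots,f_k$ such that*

$$\|G^T(DW)^jp-\theta^jf_j\|=\tilde O(n^{-1/2})\quad(0\le j\le k),$$
$$|\zeta^T(DW)^jp|=\tilde O(n^{-1/2})\quad(1\le j\le k).$$

*Proof:* Write $\approx$ for equality up to $\tilde O(n^{-1/2})$ in norm. Starting from $p_0=p$, we build orthonormal sequences $(p_j)$ and $(f_j)$ by revealing $G^Tp_0,\ Gf_0,\ G^Tp_1,\dots$ in turn.

Let $f_j$ be the normalized component of $G^Tp_j$ orthogonal to $f_0,\dots,f_{j-1}$. Given the past, this component is Gaussian and has norm $\approx1$. Thus $p_j^TGf_j\approx1$, while $p_l^TGf_j=0$ for $l<j$.

The component of $Gf_j$ orthogonal to $p_0,\dots,p_j$ is that of $g_j/\sqrt n$, for a standard Gaussian vector $g_j$ independent of the past. Therefore

$$Gf_j\approx p_j+g_j/\sqrt n .$$

Let $p_{j+1}$ be the normalized component of $Dg_j$ orthogonal to $p_0,\dots,p_j$. Then $Dg_j/\sqrt n\approx\theta p_{j+1}$.

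For $l<j$ we have $g_l^TDg_{j-1}=\tilde O(\sqrt m)$, where the case $l=j-1$ uses $\operatorname{tr}D=0$. So $p_j^Tg_l=\tilde O(1)$ and $p_j^TGf_l\approx0$. It follows that $G^Tp_j\approx f_j$, and hence

$$DWp_j\approx Dg_j/\sqrt n\approx\theta p_{j+1}.$$

Both claims follow, since $\|G\|=O(1)$ and $\zeta^TDg_j=\tilde O(1)$. ∎

**Lemma IV.5.** *Let $\mathcal I$ be large and $\lambda_k=\mathcal I\sum_{j=0}^k(2\alpha)^j$. W.h.p.,*

$$n\langle v,e\rangle=(1+o(1))\lambda_k,\qquad n\|v\|^2=(1+o(1))\lambda_k .$$

*The component $v_\perp$ of $v$ in $e^\perp$ has a uniformly distributed direction.*

*Proof:* As a function of $s=\langle a_i,x^*\rangle$, both $\mu_i$ and its derivative are bounded by $C\min(|b_i|,1)(1+s^2)$. When $\|x^*\|=1$, we have $\mathbb E z_i\mu_i=\mathbb E\mu_i^2=J(b_i)$. Since $J(b_i)\asymp\min(b_i^2,1)$, Chebyshev's inequality shows that $z^T\mu$ and $\|\mu\|^2$ are both $(1+o(1))\mathcal I$ whenever $\|x^*\|\to1$.

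Put $s_j=z^Tr^j$. As $AA^T/n-I=W+zz^T/n$,

$$r^k=\sum_{j=0}^k(DW)^j\mu+\sum_{j=0}^{k-1}\frac{s_{k-1-j}}n(DW)^jDz. \tag{3}$$

Apply Lemma IV.4 with $\zeta=[z]$, to both $p=[\mu]$ and $p=[Dz]$. This gives

$$s_k=z^T\mu+\frac{z^TDz}{n}s_{k-1}+\tilde O\Big(\sqrt{\mathcal I}+\max_{j<k}\frac{|s_j|}{\sqrt n}\Big).$$

By induction, $n\langle v,e\rangle=s_k=(1+o(1))\lambda_k$.

Next, $\sqrt n\,v_\perp=G^Tr^k$. The first sum in (3) contributes $\|\mu\|\sum_j\theta^jf_j+o(\sqrt{\mathcal I})$, and the second contributes $O(\mathcal I/\sqrt n)=o(\sqrt{\mathcal I})$. Thus $n\|v_\perp\|^2=(1+o(1))\lambda_k$, which dominates $n\langle v,e\rangle^2$. Finally, $r^k$ depends on $G$ only through $GG^T$, so $v_\perp$ is rotationally invariant. ∎

### C. Iterative refinement

*Proof of Theorem IV.2(i):* Since $S$ is a cone, $p=[P_S(v)]$ maximizes $\langle v,\cdot\rangle$ over the unit vectors of $S$. In particular $\langle v,p\rangle\ge\langle v,e\rangle$. Lemma IV.5 and Gaussian concentration give $\langle v_\perp,p\rangle\le(1+o(1))w\sqrt{\lambda_k}/n$. Hence

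$$\langle p,e\rangle\ge1-(1+o(1))\,w/\sqrt{\lambda_k}\ge c>0 .$$

Let $\mathcal T$ be the intersection of $S-S$ with the unit ball, and let $\bar w=\sqrt m/\log^2n$. For a standard Gaussian matrix $M$ with $\ell\le m$ rows, the matrix deviation inequality [18, Ch. 9] and polarization give

$$\mathbb E\sup_{f,f'\in\mathcal T}|f^T(M^TM-\ell I)f'|\le C(\sqrt m\,\bar w+\bar w^2)\le Cm/\log^2n. \tag{4}$$

The matrix $D=\int_0^{\|D\|}(1_{D>s}-1_{D<-s})\,ds$ is a combination of coordinate projections and has trace zero. So (4) yields $\sup|n f^TG^TDGf'|=o(m)$ w.h.p. The cross terms $\sqrt n\,z^TDGf$ have expected supremum at most $\|Dz\|\bar w=o(m)$. Uniformly on $\mathcal T$, therefore,

$$\tfrac1mf^TA^TDAf'=2\langle f,e\rangle\langle f',e\rangle+o(1),\qquad\tfrac1mf^TA^TAf'=\langle f,f'\rangle+o(1). \tag{5}$$

Take $f'=p$ and compare $f=x^0$ with $f=e$. This gives $\langle x^0,e\rangle\to1$, so $\|x^0-x^*\|\to0$.

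For a row set $E$, Chevet's inequality [18, Ch. 8] gives $\mathbb E\sup_{f\in\mathcal T}\|A_Ef\|\le\sqrt{|E|}+\bar w$. By Gaussian concentration and a union bound, there is an absolute $\varepsilon>0$ such that w.h.p. this supremum is at most $\sqrt m/16$ for all $|E|\le\varepsilon m$. Fix $\delta>0$ with $\sqrt\delta+2\delta\le\varepsilon$. W.h.p. at most $\sqrt\delta\,m$ of the $y_i$ are below $\sqrt\delta$.

Suppose that $h=x^t-x^*$ has norm at most $\delta$. A wrong sign at index $i$ forces $y_i\le|\langle a_i,h\rangle|$, so at most $\sqrt\delta\,m+\|Ah\|^2/\delta\le\varepsilon m$ signs are wrong. The phase error $\rho=\operatorname{sign}(Ax^t+b)\circ y-b-Ax^*$ then has norm at most $\sqrt m\,\|h\|/8$. By the definition of projection and (5),

$$\|x^{t+1}-x^*\|\le2\sup_{f\in\mathcal T}\Big\langle f,\ \big(I-\tfrac1mA^TA\big)h+\tfrac1mA^T\rho\Big\rangle\le\tfrac12\|h\|.\qquad∎$$

### D. Removing one measurement

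From now on $\alpha<1/2$ and the signal is Gaussian. Rescale by setting

$$x=\sqrt n\,x^*,\quad H=A/\sqrt n,\quad\Sigma=HH^T,\quad z=Hx,\quad u=z+b.$$

The idea is to reveal a little extra information about $x$. On average this makes the posterior covariance small in Frobenius norm, which in turn makes the prediction of each unseen measurement nearly Gaussian.

Realize $x=\xi_1$, where $(\xi_t)$ is a standard Brownian motion in $\mathbb R^n$ independent of $A$. Fix $t\le1/10$. A hat denotes conditional expectation given $(A,y,\xi_t)$, and $\Gamma$ is the conditional covariance of $x$. Put $q=\|\hat x\|^2/n$ and $N(t)=\mathbb E\|\hat x\|^2$. With $\gamma=\Sigma^{-1}(z-H\xi_t)/(1-t)$, Gaussian regression gives

$$\hat x=\xi_t+(1-t)H^T\hat\gamma,\qquad nq=\langle\hat x,\xi_t\rangle+(1-t)\sum_i\hat z_i\hat\gamma_i. \tag{6}$$

We use the standard filtering identities behind stochastic localization [16], [19]. The process

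$$B_t=\xi_t-\int_0^tH^T\hat\gamma_s\,ds \tag{7}$$

is a Brownian motion independent of $(A,y)$, and $d\hat x_t=\Gamma_t\,dB_t/(1-t)$. In particular, $N$ is nondecreasing.

Let $\mathcal F_i$ be generated by $\xi_t$ and the pairs $(a_j,y_j)$ with $j\ne i$. Define $\hat x^i,\Gamma^i,q_i$ by conditioning on $\mathcal F_i$ instead. Set

$$\epsilon_i=\|\Gamma^i\|_F/n,\qquad\mathcal E(t)=\sum_i\mathbb E\epsilon_i^2 .$$

The filtering identity for $\hat x^i$, Itô's isometry and Jensen's inequality give

$$\int_0^t\mathcal E(s)\,ds\le\frac1{n^2}\sum_i\mathbb E\|\hat x_t^i\|^2\le\frac{N(t)}n. \tag{8}$$

Since $\operatorname{tr}\Gamma^i\ge(1-t)(n-m)$, we always have $\epsilon_i\ge c/\sqrt n$.

*Rare events.* Call an event rare if its probability is $O(n^{-20})$. Off a rare event, $y_i\le C\sqrt{\log n}$, $\hat\gamma_i=\tilde O(1)$, and $\|H\|,\|\Sigma^{-1}\|\le C$. Concentration of $\|x\|^2$ also gives $\operatorname{tr}\Gamma^i=n(1-q_i)+\tilde O(\sqrt n)$. Hence $q_i\le2/3$, and likewise $q\le2/3$.

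The per-measurement variables below have all fixed moments $\tilde O(1)$. Discarding a rare event therefore changes their conditional expectations by $O(n^{-4})$ in $L^2$. This is negligible against $\epsilon_i^2$, and we suppress it.

**Lemma IV.6.** *Let $X$ be a centered random vector with $\|X\|\le R$, and let $\langle\cdot\rangle$ average over $X$. Put $\sigma^2=\langle\|X\|^2\rangle$ and $\delta=\|\operatorname{Cov}X\|_F+\operatorname{Var}\|X\|^2$. Let $F$ be smooth with bounded derivatives, and suppose $\mathbb EF^{(j)}(sg)^2\le K^2$ for $1\le j\le4$ and $0\le s\le R$. For a standard Gaussian vector $a$,*

$$\mathbb E_a\|\langle XF(a^TX)\rangle\|^2+\mathbb E_a\big(\langle F(a^TX)\rangle-\mathbb EF(\sigma g)\big)^2\le CK^2\delta^2 .$$

*Proof:* The function $\varphi(s)=\mathbb EF(\sqrt s\,g)$ satisfies $|\varphi'|\le K/2$ and $|\varphi''|\le K/4$ on $[0,R^2]$. The vector $\langle XF(a^TX)\rangle$ has mean $\langle X\varphi(\|X\|^2)\rangle$, whose squared norm is at most $\|\operatorname{Cov}X\|\operatorname{Var}\varphi(\|X\|^2)\le K^2\delta^2$. By the Gaussian Poincaré inequality, its total variance is at most

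$$\mathbb E_a\big\langle(X^TX')^2F'(a^TX)F'(a^TX')\big\rangle\le K^2\|\operatorname{Cov}X\|_F^2,$$

where $X'$ is an independent copy. This bounds the first term.

In the second term, the bias $\langle\varphi(\|X\|^2)\rangle-\varphi(\sigma^2)$ is $O(K\delta)$ by Taylor's theorem. The variance is at most $\mathbb E_a\|\langle XF'(a^TX)\rangle\|^2$, which the same argument bounds with $F'$ in place of $F$. ∎

Let $\pi_i=a_i^T\hat x^i/\sqrt n$, which is $N(0,q_i)$ given $\mathcal F_i$, and let $V_i=\max(1-q_i,1/3)$. If $z_i$ were exactly $N(\pi_i,V_i)$ before $y_i$ is observed, then $\hat z_i$ and $\hat\gamma_i$ would equal

$$\tilde z_i=y_i\tanh\Big(y_i\,\frac{b_i+\pi_i}{V_i}\Big)-b_i,\qquad\tilde\gamma_i=\frac{\tilde z_i-\pi_i}{V_i}. \tag{9}$$

Define

$$e_i=|\hat z_i-\tilde z_i|+|\hat\gamma_i-\tilde\gamma_i|+|q-q_i|,\qquad d_i^2=\epsilon_i^2+\epsilon_i1\{q_i>10^{-3}\}.$$

**Lemma IV.7.** *Uniformly in $i$ and $t\le1/10$, we have $\mathbb E[e_i^2\mid\mathcal F_i]=\tilde O(d_i^2)$ and*

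$$\mathbb E[\hat z_i\hat\gamma_i\mid\mathcal F_i]\le(1+o(1))J(b_i)+c_iq_i+\tilde O(\epsilon_i^2). \tag{10}$$

*Here the $c_i\ge0$ are deterministic and $\sum_ic_i=(2\alpha+o(1))n$.*

*Proof:* *Step 1: the predictive density.* Let $P$ project onto the span of the rows other than $a_i$. Put

$$X=P(x-\hat x^i)/\sqrt n,\qquad\tau=(1-t)\|P^\perp a_i\|^2/n .$$

Given $\mathcal F_i$, the vector $P^\perp(x-\xi_t)$ is Gaussian and independent of $X$. So given $(\mathcal F_i,a_i)$,

$$z_i-\pi_i=a_i^TX+\sqrt\tau\,g,\qquad\gamma_i=g/\sqrt\tau,$$

with $g\sim N(0,1)$ independent of $X$. Let $\phi_\tau$ be the $N(0,\tau)$ density, and let $\langle\cdot\rangle$ average over $X$ given $\mathcal F_i$. Define

$$\nu(\zeta)=\langle\phi_\tau(\zeta-a_i^TX)\rangle,\qquad\rho(\zeta)=\langle X\phi_\tau(\zeta-a_i^TX)\rangle,$$
$$\Delta=|\nu-\phi_{V_i}|+|\nu'-\phi_{V_i}'|+\|\rho\| .$$

Thus $\nu$ is the density of $z_i-\pi_i$. Only $|\zeta|\le C\sqrt{\log n}$ matters off a rare event, and all integrals below are restricted accordingly.

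*Step 2: comparison with a Gaussian.* We have $\big|\|Px\|^2-m\big|\le\sqrt n\log n$ except with probability $e^{-c\log^2n}$. Restrict the law of $X$ to this shell and recenter it. Off a rare event, this changes $\nu,\nu',\rho$ and the covariance by less than any power of $1/n$. That is harmless, because $1/\phi_{V_i}\le n^{O(1)}$ in our range.

Now $\|X\|\le R=\sqrt{m/n}+\sqrt{q_i}+o(1)$. Expanding $\|X\|^2$ gives

$$\operatorname{Var}\|X\|^2\le C\big(\log^2n/n+\|\operatorname{Cov}X\|\big)\le C\epsilon_i .$$

Moreover, $0.4\le\tau\le1-m/n+o(1)$. The formula for $\operatorname{tr}\Gamma^i$ gives $\tau+\langle\|X\|^2\rangle=V_i+\tilde O(n^{-1/2})$.

Condition on $P^\perp a_i$, which fixes $\tau$. Apply Lemma IV.6 in the variable $Pa_i$, with $F=\phi_\tau(\zeta-\cdot)$ and with $F=\phi_\tau'(\zeta-\cdot)$. The relevant derivatives satisfy $F^{(j)}(s)^2\le Ce^{-(\zeta-s)^2/(1.2\tau)}$, so

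$$\mathbb E[\Delta(\zeta)^2\mid\mathcal F_i]\le\tilde O(\epsilon_i^2)\Big(e^{-\zeta^2/(2(0.6\tau+R^2))}+e^{-\zeta^2}\Big).$$

If $q_i\le10^{-3}$, then $0.6\tau+R^2\le0.9$ and $V_i\ge0.999$. Consequently

$$\mathbb E\Big[\int\Delta\,\Big|\,\mathcal F_i\Big]=\tilde O(\epsilon_i),\qquad\mathbb E\Big[\int\frac{\Delta^2}{\phi_{V_i}}\,\Big|\,\mathcal F_i\Big]=\tilde O(\epsilon_i^2)\ \text{ if }q_i\le10^{-3}, \tag{11}$$

where the first bound holds without the restriction on $q_i$.

*Step 3: observing $y_i$.* Let $\zeta_\pm=\pm y_i-b_i-\pi_i$. The conditional density of $y_i$ is $p=\sum_\pm\nu(\zeta_\pm)$, and

$$\hat z_i-\pi_i=\frac{\sum_\pm\zeta_\pm\nu(\zeta_\pm)}p,\qquad\hat\gamma_i=-\frac{\sum_\pm\nu'(\zeta_\pm)}p,\qquad\hat X=\frac{\sum_\pm\rho(\zeta_\pm)}p .$$

Replacing $(\nu,\rho)$ by $(\phi_{V_i},0)$ turns $p$ into a density $\tilde p$. It turns the three ratios into $\tilde z_i-\pi_i$, $\tilde\gamma_i$ and $0$. By (6),

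$$(\hat x-\hat x^i)/\sqrt n=\hat X+(1-t)\hat\gamma_iP^\perp a_i/n .$$

With $\bar\Delta=\sum_\pm\Delta(\zeta_\pm)$, it follows that $e_i=\tilde O\big(\min(1,\bar\Delta/p)+n^{-1/2}\big)$.

We must therefore bound $\int\min(p,\bar\Delta^2/p)\,dy_i$. The integrand is at most $\bar\Delta$. It is also at most $2\bar\Delta^2/\tilde p$: this is clear if $p\ge\tilde p/2$, and otherwise $\bar\Delta\ge\tilde p/2>p$. Finally, Cauchy–Schwarz gives $\bar\Delta^2/\tilde p\le\sum_\pm(\Delta^2/\phi_{V_i})(\zeta_\pm)$. The first claim now follows from (11).

*Step 4: the product.* Both $\tilde z_i$ and $\tilde\gamma_i$ are $\tilde O(\sigma_i)$, where $\sigma_i^2=b_i^2+q_i$. Also,

$$\int\tilde z_i\tilde\gamma_i\,\tilde p\,dy_i=J\big((b_i+\pi_i)/\sqrt{V_i}\big).$$

Replace $\hat z_i\hat\gamma_i$ by $\tilde z_i\tilde\gamma_i$, and then $p$ by $\tilde p$. By the first claim and (11), this costs $\tilde O(\sigma_id_i+d_i^2)$ in conditional expectation. Since $b_i^2\le CJ(b_i)\log n$, the AM–GM inequality bounds the cost by $o(1)(J(b_i)+q_i)+\tilde O(\epsilon_i^2)$.

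Now (2) gives (10) with $c_i=2+o(1)+Cb_i^2\log n$. Assumption (c) gives the value of $\sum_ic_i$. ∎

### E. The size of the posterior mean

*Proof of Theorem IV.1(i):* Take expectations in (6). Using $\mathbb E\langle\hat x,\xi_t\rangle=nt$, (10) and $\mathbb Eq_i\le\mathbb Eq$, we get

$$(1-2\alpha-o(1))N(t)\le nt+(1+o(1))\mathcal I+\tilde O(\mathcal E(t)).$$

Average over $[t,2t]$ and use (8). For some $L=\tilde O(1)$ with $L\ge1$, and all $0<t\le1/20$,

$$N(t)\le(1+o(1))\lambda+Cnt+\frac L{nt}N(2t). \tag{12}$$

Trivially $N(t)\le n$. Downward dyadic induction from $t\in[1/20,1/10]$ therefore gives

$$N(t)\le C'(\lambda+nt)\qquad\text{for }8L/n\le t\le1/10. \tag{13}$$

Insert (13) into (12) at $nt=L\log n$. This yields $N(0)\le N(t)\le(1+o(1))\lambda+\tilde O(1)$. Since $N(0)=n\mathbb E\|\bar x\|^2$, we are done. ∎

We also need to know that $q$ is very seldom large. Put

$$\eta=\log^{-2}n,\qquad t_0=\log^{-3}n,\qquad\psi(q)=(q-\eta)_+^2 .$$

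**Lemma IV.8.** *For $t\le t_0$, we have $n\mathbb E\psi(q)+\sum_i\mathbb Ee_i^2=\tilde O(\mathcal E(t))$. Also $\int_0^{t_0}\mathcal E(t)\,dt\le Ct_0$.*

*Proof:* The second claim follows from (8), (13) and $\lambda\le Cnt_0$.

For the first, write $\Psi=n\mathbb E\psi(q)$ and $\mathcal D=\sum_i\mathbb Ed_i^2$. Both $\psi(q)$ and $q\psi(q)$ are convex functions of $\hat x$. By Jensen's inequality, replacing $q$ by $q_i$ cannot increase their expectations. In particular $\sum_i\mathbb P(q_i>10^{-3})\le C\Psi$, so

$$\mathcal D\le\mathcal E+C\sqrt{\mathcal E\Psi}. \tag{14}$$

Multiply the second identity in (6) by $\psi(q)$ and take expectations. The first term on the right is $\mathbb E[\psi(q)\langle x,\xi_t\rangle]\le2t_0\Psi$, since $\langle x,\xi_t\rangle\le2nt_0$ off a rare event.

In the $i$-th summand, replace $\psi(q)$ by $\psi(q_i)$. We have $|\psi(q)-\psi(q_i)|\le2e_i\sqrt{\psi(q)}+e_i^2$, so the total cost is $\tilde O(\sqrt{\Psi\mathcal D}+\mathcal D)$. Applying (10) and then Jensen's inequality gives

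$$(1-2\alpha-o(1))\,n\mathbb E[q\psi(q)]\le Ct_0\Psi+\tilde O\big(\sqrt{\Psi\mathcal D}+\mathcal D\big).$$

The left side is at least $c\eta\Psi$, and $t_0=o(\eta)$. Hence $\Psi=\tilde O(\mathcal D)$. Together with (14), this shows that $\Psi$ and $\mathcal D$ are both $\tilde O(\mathcal E)$. ∎

### F. Fluctuations of the posterior

We next show that the drift in (7) is close to a Lipschitz function of $\xi_t$. This rests on the following matrix inequality. The weights $1-y_i^{-2}$ behind it are those of the optimal spectral method [2], [20].

**Lemma IV.9.** *Let $Y=\operatorname{diag}(y)$. There is $c>0$ such that, off a rare event,*

$$Y^{-2}+\Sigma^{-1}-I\succeq\kappa I,\qquad\kappa=c/\log n .$$

*Proof:* Let $\theta=c_0/\log n$ with $c_0$ small. Put $\kappa=(1-2\alpha)\theta/3$ and $s_i=1+\kappa-y_i^{-2}$. It suffices to prove

$$\sum_is_i(Hv)_i^2<1\quad\text{for all unit }v. \tag{15}$$

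Indeed, for any $r\in\mathbb R^m$ the vector $v=H^T\Sigma^{-1}r$ satisfies $Hv=r$ and $\|v\|^2=r^T\Sigma^{-1}r$.

Let $M$ be a standard Gaussian matrix, $g,g'$ independent standard Gaussian vectors of the matching sizes, and $\mathcal K$ a compact set. Gordon's min–max theorem [21], [22], applied to $\min_{\mathcal K}\max_{\|r\|\le1}r^T(Mv-\zeta)$, gives

$$\mathbb P\{\exists(v,\zeta)\in\mathcal K:Mv=\zeta\}\le2\,\mathbb P\big\{\exists(v,\zeta)\in\mathcal K:\big\|\zeta-\|v\|g\big\|\le\|v\|\|g'\|\big\}.$$

Condition on $(x,z)$ and write $v=v_1[x]+v_\perp$. Then $Hv=v_1z/\|x\|+Mv_\perp/\sqrt n$ for an independent $M$. Take $\mathcal K$ to consist of the pairs $(v_\perp,\zeta)$, with $\|\zeta\|\le3\sqrt n$, for which $Mv_\perp=\zeta$ would violate (15). It is then enough to prove (15), off a rare event, with $Hv$ replaced by $f+h$, where

$$f=v_1z/\|x\|+\|v_\perp\|g/\sqrt n,\qquad\|h\|^2\le(1+o(\theta))\|v_\perp\|^2 .$$

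Since $y_i^2\le C\log n$ and $c_0$ is small, $y_i^2(1-(1+\theta)s_i)\in[1/2,2]$. Completing the square gives $s_i(f_i+h_i)^2\le h_i^2/(1+\theta)+\chi_if_i^2$, where

$$\chi_i=\frac{s_i}{1-(1+\theta)s_i}=y_i^2-1+\theta(y_i^2-1)^2+\kappa y_i^4+O\big(\theta^2(1+y_i^6)\big).$$

By (c) and Hoeffding's inequality after truncation, off a rare event,

$$\frac1n\sum_i\chi_ig_i^2=\alpha(2\theta+3\kappa)+o(\theta),\qquad\frac1n\sum_i\chi_iz_i^2=2\alpha+o(1),\qquad\frac1n\sum_i\chi_iz_ig_i=o(\theta).$$

The sum in (15) is thus at most

$$\|v_\perp\|^2\big(1-(1-2\alpha)\theta/2\big)+v_1^2(2\alpha+o(1))+o(\theta)<1.\qquad∎$$

**Lemma IV.10.** *For $t\le t_0$ there are maps $F_t:\mathbb R^n\to\mathbb R^n$, determined by $(A,y)$ and continuous in $t$, that are $C\log n$-Lipschitz and satisfy*

$$\mathbb E\|H^T\hat\gamma-F_t(\xi_t)\|^2=\tilde O(\mathcal E(t)).$$

*Proof:* Set $F_t=0$ on the rare event where Lemma IV.9 or the bounds on $\|H\|$ and $\|\Sigma^{-1}\|$ fail. Otherwise, let $\Pi$ project onto the ball of radius $\sqrt{\eta n}$, and define

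$$\Phi(\zeta)=\frac{\|\zeta\|^2}{n-\|\zeta\|^2}(b+H\zeta),\qquad\gamma(u,\xi)=\frac{\Sigma^{-1}(u-b-H\xi)}{1-t},$$
$$\Theta(u,\xi)=u-\gamma(u,\xi)+\Phi\big(\Pi(\xi+(1-t)H^T\gamma(u,\xi))\big).$$

Since $\|b\|^2\le\eta n$, the map $\Phi\circ\Pi$ is $C\eta$-Lipschitz. For $r\in\mathbb R^m$, consider the TAP equation

$$u=y\circ\tanh\big(y\circ(\Theta(u,\xi)+r)\big). \tag{16}$$

By Brouwer's theorem it has a solution in $\prod_i[-y_i,y_i]$.

Compare two solutions, and let $\delta u,\delta\xi,\delta r,\delta\Theta$ denote the differences. The map $s\mapsto y_i\tanh(y_is)$ is increasing and $y_i^2$-Lipschitz, so $\delta u^TY^{-2}\delta u\le\delta u^T(\delta\Theta+\delta r)$. Expanding $\delta\Theta$ gives

$$\delta u^T(Y^{-2}+\Sigma^{-1}-I)\,\delta u\le C\eta\|\delta u\|^2+C\|\delta u\|(\|\delta\xi\|+\|\delta r\|).$$

As $\eta=o(\kappa)$, the solution $U(\xi,r)$ is unique and $C\log n$-Lipschitz. Uniqueness also makes it continuous in $t$. Define $F_t(\xi)=H^T\gamma(U(\xi,0),\xi)$.

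By (9), the vector $\tilde u=\tilde z+b$ satisfies $\tilde u_i=y_i\tanh(y_ih_i)$ with $h_i=\tilde u_i/V_i-\tilde\gamma_i$. So $\tilde u=U(\xi_t,r)$ for $r=h-\Theta(\tilde u,\xi_t)$.

It remains to bound $r$. Since $\hat u=b+H\hat x$, we have $\hat u/(1-q)=\hat u+\Phi(\hat x)$. Therefore

$$h_i=\big(\hat u-\hat\gamma+\Phi(\hat x)\big)_i+\tilde O(e_i),\qquad\Theta(\hat u,\xi_t)=\hat u-\hat\gamma+\Phi(\Pi\hat x).$$

When $q\le2/3$,

$$\|\Phi(\hat x)-\Phi(\Pi\hat x)\|^2\le C\|\hat x-\Pi\hat x\|^2\le Cn\psi(q)/\eta .$$

As $\Theta$ is $C$-Lipschitz, Lemma IV.8 gives $\mathbb E\|r\|^2=\tilde O(\mathcal E)$. The claim follows from

$$\|H^T\hat\gamma-F_t(\xi_t)\|\le C\|\hat u-U(\xi_t,0)\|\le C\|\hat u-\tilde u\|+C\|r\|\log n.\qquad∎$$

*Proof of Theorem IV.1(ii):* With $B$ from (7), solve

$$\tilde\xi_t=B_t+\int_0^tF_s(\tilde\xi_s)\,ds .$$

Since $t_0\log n\to0$, Gronwall's inequality and Lemmas IV.8 and IV.10 give

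$$\mathbb E\|\xi_{t_0}-\tilde\xi_{t_0}\|^2\le Ct_0\int_0^{t_0}\tilde O(\mathcal E(t))\,dt=\tilde O(t_0^2).$$

Adding $\int_0^\cdot k_s\,ds$ to the path $B$ moves $\tilde\xi_{t_0}$ by at most $2\sqrt{t_0}\,\|k\|_{L^2}$, again by Gronwall. Recall that $B$ is independent of $(A,y)$. Gaussian concentration thus shows that, given $(A,y)$, each $\langle v_j,\tilde\xi_{t_0}\rangle$ is sub-Gaussian about its mean with variance proxy $4t_0$. Combining the two estimates,

$$\mathbb E\max_j\big\langle v_j,\ \xi_{t_0}-\mathbb E[\xi_{t_0}\mid A,y]\big\rangle^2\le Ct_0\log(2Q)+\tilde O(t_0^2).$$

We have $\mathbb E[\xi_{t_0}\mid A,x]=t_0x$. By Jensen's inequality, the left side is at least $t_0^2\,n\,\mathbb E\max_j\langle v_j,x^*-\bar x\rangle^2$. Dividing by $t_0^2$ completes the proof. ∎

*Proof of Theorem IV.1(iii):* Apply part (ii) to $[v]$, and apply Lemma IV.5 conditionally on $x^*$. W.h.p., both $n\langle v,\bar x\rangle$ and $n\|v\|^2$ equal $(1+o(1))\lambda_k$. Hence $n\|\bar x\|^2\ge(1-o(1))\lambda_k$ w.h.p., for every fixed $k$.

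Now $\lambda_k/\lambda=1-(2\alpha)^{k+1}$, and by part (i) the nonnegative variable $n\|\bar x\|^2/\lambda$ has mean at most $1+o(1)$. It therefore tends to 1 in probability. Expanding the square gives $n\|v-\bar x\|^2=\lambda-\lambda_k+o(\lambda)$ w.h.p. ∎

### G. The oracle lower bound

*Proof of Theorem IV.2(ii):* We hide the signal among random decoys. Let $M=\lfloor e^{w^2/2}/2\rfloor$. Let $S$ be the union of the lines through $p_1=[x^*]$ and through independent uniform unit vectors $p_2,\dots,p_M$.

Then $\omega(S)\le\sqrt{2\log(2M)}\le w$. The set $S-S$ lies in a union of at most $M^2$ planes, so $\omega(S-S)\le\sqrt2+2\sqrt{\log M}\le2w$. Thus $S$ is $w$-admissible.

Choose constants with $\sqrt{\beta/(1-2\alpha)}<s<s'<1$. The following two events hold w.h.p.

First, $\|Ap_j\|=(1+o(1))\sqrt m$ for all $j$, because $\log M=o(m)$.

Second, every unit vector $v$ satisfies $\max_{j\ge2}|\langle p_j,v\rangle|\ge s'w/\sqrt n$. To see this, note that for fixed $v$,

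$$\mathbb P\{\langle p_j,v\rangle\ge s'w/\sqrt n+1/n\}=e^{-(s'^2+o(1))w^2/2},$$

since $1\ll w^2\ll n$. All decoys miss this cap with probability at most $\exp(-e^{cw^2})$. A union bound over a $1/n$-net of size $(3n)^n$ proves the claim.

Let $S'$ be the union of the decoy lines alone, and run the algorithm with the oracles of $S'$. List the direction $[v]$ of each projection query, the direction $[A^T\zeta]$ of each least-squares query, and the output. Queries with $v=0$ or $A^T\zeta=0$ return $0$ for both cones and can be ignored.

This list depends only on $(A,y)$ and independent randomness. We have $\|\bar x\|\le(\sqrt{\beta/(1-2\alpha)}+o(1))w/\sqrt n$ w.h.p., by Theorem IV.1(iii) if $\beta>0$ and by Theorem IV.1(i) if $\beta=0$. By Theorem IV.1(ii), the fluctuations along the list are $o(w/\sqrt n)$. So w.h.p. every listed vector $v$ satisfies

$$|\langle p_1,v\rangle|\le sw/\sqrt n .$$

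A projection query selects a line maximizing $|\langle p_j,v\rangle|$. A least-squares query selects a line maximizing $|\langle p_j,A^T\zeta\rangle|/\|Ap_j\|$. On the events above, a decoy strictly beats $p_1$ in every listed query. By induction on the queries, the runs with $S$ and $S'$ coincide. Their common output is on the list, which proves the bound. ∎

## V. Discussion

The lower bound in Theorem IV.2 concerns the worst admissible model and the two oracles of Section III. It does not apply to methods that use an explicit description of a particular model, such as coordinate thresholding for sparse vectors. Theorem IV.1 involves no oracle and holds for every estimator.

We have not optimized the logarithmic factors or treated the boundary case $2\alpha+\beta=1$. Our proofs also do not cover complex or Fourier measurements, or references designed after seeing $A$.
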